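# All or Nothing at the Landauer Bound: The Least Modularity Dissipation Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** An information ratchet rewrites a tape one symbol at a time, and this locality can force it to dissipate beyond Landauer's bound. Efficient designs are known for pattern extraction and generation, and a design principle for arbitrary transductions has been sought. We prove that no algorithm decides when the bound can be reached. Our tasks are stochastic ratchets with a fixed number of states and rational transition probabilities. They turn fair coins into fair coins, so their Landauer cost is zero. An implementation must reproduce a task's statistics on every input, with memory entropy growing sublinearly in time. No algorithm separates tasks that have a finite, classical, dissipationless implementation from tasks for which every implementation, classical or quantum, wastes the maximum $k_BT\ln 2$ per bit. The memory needed for reversibility has no computable bound. For some tasks every finite memory wastes the maximum, while a countable memory of bounded entropy wastes nothing. Finally, we classify the optimal finite-memory costs of rational binary ratchets driven by fair coins. In units of $k_BT\ln2$ they are exactly the upper semicomputable numbers in $[0,1]$.

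## I. Introduction

Landauer's principle prices a computation by the entropy it removes from its data [1]. For an information ratchet, a device that moves along a tape and rewrites each symbol in turn [2], the price is the difference between the input and output entropy rates [3]. Can a well-designed ratchet pay only this price?

Boyd, Mandal, and Crutchfield identified the obstacle [4]. A local update can destroy correlations between the ratchet's memory and the rest of the tape, and the loss appears as *modularity dissipation*. They showed that predictive memory avoids it when extracting a pattern and that retrodictive memory avoids it when generating one. They left open how to design efficient ratchets for general transductions.

The special cases have since been developed considerably. Loomis and Crutchfield proved that efficient classical generators must be retrodictive [5]. Garner approached zero dissipation with buffered generators and left unresolved whether every transduction has a perfect memory [6]. Gerhold and Fiderer approached the corresponding extraction bound with finite quantum memories [7]. For input-driven agents, Thompson *et al.* found the best classical memory among those determined by the observed history, and showed that quantum memory can improve on it [8]. Ouldridge and Wolpert classified regular languages by whether recognizing them must produce entropy [9].

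Hardness results are known for other models. Optimizing the gates of a given circuit is PP-complete [10], and a universal Turing machine can have an uncomputable heat function [11]. A finite ratchet is a much simpler object, and its work rate on fair coins is computable.

We show that choosing the best ratchet for a given task is nonetheless algorithmically impossible. One cannot even distinguish zero dissipation from the largest value allowed. The physical mechanism is that a ratchet pays for the questions it must be ready to answer, however rarely they are asked.

Section II fixes the model. Section III introduces *auditors*, ratchets that reveal information about an earlier output when a probabilistic automaton approves the request. Section IV proves that reversibility is undecidable and separates finite from infinite memory. Section V determines all possible optimal costs. The appendices prove the supporting results.

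Several ingredients have precedents. Checking unary computation histories by exponential weights and repeated trials is due to Freivalds [12] and Condon and Lipton [13]; see Rote [14] for an exposition and for fixed automata. Gimbert and Oualhadj treated acceptance probabilities approaching one [15], and Ref. [16] proves inseparability for a different pair of automaton problems. Elkouss and Pérez-García placed such automata inside channels to make capacity uncomputable [17].

These techniques can force dissipation. To obtain an *exact, finite, reversible* device in the opposite case, we need automata whose acceptance probabilities can all be multiplied by one constant, and a way to turn that property into reversibility. Our finite certificates resemble those used for program invariants [18]. Our masking resembles parity-oblivious multiplexing [19]. The use of self-reference to separate finite from infinite devices follows Ji *et al.* [20].

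## II. Tasks versus Implementations

All tapes are classical and binary. At step $N$ a ratchet with memory $X_N$ reads $Y_N$, overwrites it with $Y'_N$, and updates its memory to $X_{N+1}$.

A classical ratchet is specified by an initial distribution and a kernel $\Pr(x',y'|x,y)$ on a countable state set. A quantum ratchet has an initial density operator on a separable Hilbert space and completely positive maps $\mathcal T^{y'|y}$, with $\sum_{y'}\mathcal T^{y'|y}$ trace preserving. Classical ratchets are the diagonal special case. The *size* of a ratchet is its number of states or its dimension. A *rational ratchet* is a finite classical one whose probabilities are rational.

A ratchet's *task* is the conditional distribution of its output given each finite input string. An *implementation* of a ratchet $R$ is any ratchet with the same task. Its parameters need not be rational.

Costs are evaluated on independent fair input bits, independent of $X_0$. Measure work in units of $k_BT\ln2$ and entropy production in units of $k_B\ln2$. The minimum work and modularity dissipation of Ref. [4] are then

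$$W_N=\mathrm H[X_N,Y_N]-\mathrm H[X_{N+1},Y'_N], \tag{1}$$

$$\Sigma_N=\mathrm I[Y'_{0:N};X_N]-\mathrm I[Y'_{0:N};X_{N+1},Y'_N], \tag{2}$$

where $Y'_{0:N}=Y'_0\cdots Y'_{N-1}$. Finite classical ratchets attain these costs quasistatically [4]. For quantum memory the same expressions are used with von Neumann entropies [5,7]. We take Eqs. (1) and (2) as the definition of cost throughout, and call a ratchet *dissipationless* if $\Sigma_N=0$ for every $N$.

An infinite memory could avoid erasure by accumulating data forever. We therefore require of every ratchet that $\mathrm H[X_N]$ be finite and $o(N)$. Finite memories satisfy this automatically.

Let $w$ and $\sigma$ be the lower limits of the time averages of $W_N$ and $\Sigma_N$. Since

$$W_N=1-\mathrm H[Y'_N|X_{N+1}]+\mathrm H[X_N]-\mathrm H[X_{N+1}], \tag{3}$$

we always have $0\le w\le1$.

Call a task *balanced* if its output also consists of independent fair bits. Its Landauer cost is zero. With $C_N=\mathrm I[Y'_{0:N};X_N]\le\mathrm H[X_N]$, the chain rule gives $\Sigma_N=\mathrm I[Y'_N;X_{N+1}]+C_N-C_{N+1}$. Hence for balanced tasks

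$$w=\sigma=\liminf_{n\to\infty}\frac1n\sum_{N<n}\mathrm I[Y'_N;X_{N+1}]. \tag{4}$$

All of the work is wasted, and it equals what the memory knows about the bit just written.

Write $w_{\rm c}(R)$ and $w_{\rm q}(R)$ for the infima of $w$ over finite classical and finite quantum implementations of $R$. Then $w_{\rm q}\le w_{\rm c}$. For balanced tasks these are the least modularity dissipations.

Deterministic finite-state tasks are easy to optimize. Two input strings that lead to different states of the minimal deterministic machine are distinguished with certainty by some continuation. They therefore leave any implementation in orthogonal memory states. So the minimal machine's state can be measured from $X_{N+1}$, and Eq. (3) with data processing shows that the minimal machine is optimal.

For stochastic tasks, exhaustive search still gives upper bounds.

**Lemma 1.** *From a rational ratchet $R$ one can compute nonincreasing rational sequences converging to $w_{\rm c}(R)$ and $w_{\rm q}(R)$. Given also $d$, one can decide whether $R$ has a quantum implementation of size at most $d$ with $w<1$.*

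Appendix A gives the proof. We will see that the search cannot know when it is nearly done.

## III. Auditing Ratchets

A *verifier* is a finite probabilistic automaton with rational probabilities. It reads a word $u$ and *passes* it with probability $v(u)$. We name a verifier by its function $v$.

From a verifier we build two ratchets. Divide the tape into frames of two bits. In frame $n$, call the first input $a_n$ the *pad* and the second the *control bit*. The first output is

$$o_n^1=a_n\oplus k_n,$$

where the *key* $k_n$ is specified below. The second output $o_n^2$ is a fresh fair bit. Each frame has three *shares*:

$$(z_n^0,z_n^1,z_n^2)=\begin{cases}(0,\ o_n^1,\ o_n^2)&\text{in the plain auditor},\\ (a_n,\ a_n\oplus o_n^1,\ a_n\oplus o_n^2)&\text{in the masked auditor}.\end{cases}$$

Each control bit equal to 0 issues a command, selected by the number of consecutive control bits 1 just before it.

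- The number 1 means OPEN. Issued in frame $n+3$, it abandons any open test, opens a test of frame $n$, and initializes the verifier afresh. It does nothing in the first three frames.
- The numbers 2, 3, 4 mean ASK 0, ASK 1, ASK 2. If a test is open, ASK $j$ closes it. If the verifier passes, the next frame's key is share $j$ of the tested frame.
- The following numbers name the letters of the verifier's alphabet. The letter is fed to the verifier if a test is open.
- All remaining numbers, including 0, do nothing.

Every key not set by a passed test is a fresh fair bit.

Both auditors are rational ratchets whose size depends only on the verifier's size and alphabet. They need to hold only the shares of four recent frames and of the tested frame, a pending key, bounded counters, and the verifier's state. Both are balanced, because $a_n$ is independent of $k_n$ and all earlier outputs.

Any output bit might be audited. The memory must therefore be ready for the request most likely to pass. Let $h$ be the binary entropy and put

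$$\varphi(\theta)=1-h\!\left(\tfrac{1-\theta}{2}\right),$$

an increasing bijection of $[0,1]$. Say that a ratchet is *$\epsilon$-close* to a task if, on every input string, each pair of its output bits has the correct joint distribution to within $\epsilon$ in total variation.

**Proposition 1.**

*(i) Every implementation of the plain auditor has $\sigma\ge\varphi(\sup_u v(u))$.*

*(ii) If $\sup_u v(u)=1$, every implementation of the masked auditor has $\sigma=1$. Moreover, for $\epsilon<1/8$, every ratchet $\epsilon$-close to it has $w\ge1-h(4\epsilon)$.*

Conversely, a ratchet can keep less information if it compensates by approving requests more often. Say that $v$ can be *finitely amplified by $A$* if $Av$ is the passing probability of a finite probabilistic automaton. Say that it can be *amplified by $A$ with a record* if that automaton may also hold a string, initially empty, that grows by at most one letter per step. In both cases the equality must hold on every word.

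**Proposition 2.**

*(i) If $v$ can be finitely amplified by $A\ge1$, the plain auditor has a finite classical implementation with $\sigma=\varphi(1/A)$.*

*(ii) If $v$ can be finitely amplified by 3, the masked auditor has a finite classical dissipationless implementation. If $v$ can be amplified by 3 with a record, it has a countable classical dissipationless implementation with $\sup_N\mathrm H[X_N]<\infty$.*

Both propositions are proved in App. B.

For example, consider a masked auditor with constant $v$. When $v=1/3$, an implementation can keep one share chosen at random and answer only when that share is requested. A single share says nothing about the output, so nothing is dissipated. When $v=1$, it must keep all three shares. Together they determine the output, and it dissipates a full bit per step.

## IV. Undecidable Reversibility

We now make the choice between these two behaviors depend on a computation. A *program* is a Turing machine that may make *payments* while it runs, each of the form $2^{-m}$ for an integer $m\ge0$. Let $S\in[0,\infty]$ be its total payment.

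**Proposition 3.** *From a program and rationals $\eta,K>0$ one can compute verifiers $f$ and $g$, of fixed size over a fixed alphabet, with the following properties.*

*(i) If the program halts, then $\sup f\ge1/(1+S+\eta)$. If also $S+\eta<1$, then $\sup g=1$.*

*(ii) If the program never halts and $0<\lambda\le K$, then $f$ can be amplified by $1+\lambda$ with a record. When $\lambda=1$, $g$ can be amplified by 3 with a record. These amplifications are finite if $\lambda<S+\eta$.*

The construction is in App. C. Halting makes some request likely to pass, and payments make finite amplification possible.

Because the verifiers have fixed size, all their auditors have at most $D$ states, for one absolute constant $D$. The program affects only their transition probabilities.

**Theorem 1.** *There is an algorithm that turns a Turing machine $M$ into a balanced rational ratchet $R_M$ with at most $D$ states such that:*

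*(a) If $M$ rejects, $R_M$ has a finite classical dissipationless implementation.*

*(b) If $M$ runs forever, $R_M$ has a countable classical dissipationless implementation with bounded memory entropy.*

*(c) If $M$ accepts, every implementation of $R_M$, classical or quantum, with $\mathrm H[X_N]=o(N)$ has $w=\sigma=1$. For $\epsilon<1/8$, every $\epsilon$-close ratchet with $\mathrm H[X_N]=o(N)$ has $w\ge1-h(4\epsilon)$.*

*Proof.* Take the program that simulates $M$ without paying. If $M$ accepts, the program halts. If $M$ rejects, it pays 1 and loops forever. Set $\eta=1/2$ and $K=1$, and let $R_M$ be the masked auditor of $g$.

In case (c), $S+\eta=1/2$, so $\sup g=1$ and Prop. 1(ii) applies. Otherwise the program never halts, and Prop. 3(ii) with $\lambda=1$ amplifies $g$ by 3 with a record. In case (a) the amplification is finite, since $S+\eta=3/2$. Proposition 2(ii) gives (a) and (b). ∎

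No algorithm that always terminates separates accepting from rejecting Turing machines [21]. This gives the negative answer to the design problem.

**Corollary 1.** *No terminating algorithm separates the balanced rational ratchets that have a finite classical dissipationless implementation from those for which every implementation has $\sigma=1$. In particular, no algorithm approximates $w_{\rm c}$ or $w_{\rm q}$ with error less than $1/2$, even for ratchets with at most $D$ states.*

The constant answer $1/2$ has error at most $1/2$, so the worst-case error of this trivial estimate cannot be improved.

**Corollary 2.** *For every computable integer-valued function $d$ there is a balanced rational ratchet $R$, with at most $D$ states, that has a finite classical dissipationless implementation, although every classical or quantum implementation of size at most $d(R)$ has $\sigma=1$.*

*Proof.* Otherwise the test of Lemma 1, applied to $R_M$ and $d(R_M)$, would answer yes for every rejecting $M$ and no for every accepting $M$. ∎

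So added memory can bring no benefit at all until an uncomputably large size is reached, even though a finite memory removes all of the dissipation.

For extractors and generators, long finite buffers approach the ideal performance [6,7]. For general transductions this fails completely. We use Kleene's recursion theorem, which allows a program to be defined in terms of its own code [21].

**Theorem 2.** *There is an algorithm that turns a Turing machine $M$ into a balanced rational ratchet with at most $D$ states such that:*

*(a) If $M$ halts, the ratchet has a finite classical dissipationless implementation.*

*(b) If $M$ does not halt, every finite implementation, classical or quantum, has $\sigma=1$. Yet a countable classical implementation with bounded memory entropy is dissipationless.*

*Proof.* Define a machine $M'$ that first constructs its own ratchet $R_{M'}$. It then alternates between simulating one step of $M$ and computing one term of the sequence $q_i\downarrow w_{\rm q}(R_{M'})$ from Lemma 1. It rejects if $M$ halts and accepts if some $q_i<1$, whichever comes first. The recursion theorem gives $M'$ computably from $M$. The required ratchet is $R_{M'}$.

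If $M'$ accepted, then $w_{\rm q}(R_{M'})<1$, contradicting Theorem 1(c). So if $M$ halts, $M'$ rejects and Theorem 1(a) applies. If $M$ does not halt, $M'$ runs forever. Then every $q_i\ge1$, so $w_{\rm q}(R_{M'})=1$, and Theorem 1(b) supplies the countable implementation. ∎

## V. The Spectrum of Least Dissipations

Which numbers between the two extremes can be optimal costs? A real number is *upper semicomputable* if it is the limit of a computable nonincreasing sequence of rationals. Lemma 1 shows that this property is necessary. It is also sufficient, in analogy with Hochman and Meyerovitch's classification of the entropies of multidimensional shifts of finite type [22].

**Theorem 3.** *As $R$ ranges over rational binary ratchets driven by fair coins, the values of $w_{\rm c}(R)$ are exactly the upper semicomputable numbers in $[0,1]$. The same holds for $w_{\rm q}(R)$. For each such number $r$, some balanced rational ratchet with at most $D$ states has $w_{\rm c}=w_{\rm q}=r$.*

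*Proof.* Necessity follows from Eq. (3) and Lemma 1. Theorem 1 supplies the values 0 and 1, so let $0<r<1$ be upper semicomputable.

The function $\Phi(\lambda)=\varphi(1/(1+\lambda))$ is a computable decreasing bijection from $[0,\infty)$ onto $(0,1]$. Thus $\lambda^*=\Phi^{-1}(r)$ is positive and computably approximable from below. Choose rationals $0<\eta<\lambda^*<K$ and a computable sequence of dyadic rationals

$$0=S_0\le S_1\le\cdots\longrightarrow\lambda^*-\eta .$$

Define a program that uses its own code to construct its verifier $f$ and the plain auditor $R$ of $f$. At stage $i\ge1$ it does three things.

1. It pays $S_i-S_{i-1}$.
2. It computes the term $q_i$ of a sequence $q_i\downarrow w_{\rm q}(R)$, and a rational $p_i$ with $0\le\Phi(S_i+\eta)-p_i\le2^{-i}$.
3. It halts if $q_i<p_i$.

Suppose it halts at stage $i$. Then Props. 3(i) and 1(i) give

$$w_{\rm q}(R)\ge\Phi(S_i+\eta)\ge p_i>q_i,$$

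which is impossible. Hence $q_i\ge p_i$ for all $i$. Taking limits gives $w_{\rm q}(R)\ge r$.

Since the program never halts, $S+\eta=\lambda^*$. Propositions 3(ii) and 2(i) give $w_{\rm c}(R)\le\Phi(\lambda)$ for every $0<\lambda<\lambda^*$. Therefore $r\le w_{\rm q}(R)\le w_{\rm c}(R)\le r$. ∎

For instance, there is a single finite ratchet whose least finite-memory modularity dissipation is $(1-\Omega)\,k_B\ln2$ per bit, where $\Omega$ is Chaitin's halting probability.

## VI. Conclusion

Prediction and retrodiction tell a designer how to build efficient extractors and generators. No decidable criterion extends them to all finite stochastic transductions. A designer can find a sequence of ratchets whose costs converge to the finite-memory optimum. Theorem 3 shows that, apart from lying in $[0,1]$, the optimum obeys no other constraint.

The results concern tasks that prescribe the response to every input. The decisive inputs are rare under fair coins, and we make no claim for devices allowed a fixed *average* error. Theorem 1(c) tolerates a constant worst-case error, whereas Corollary 2 and Theorems 2 and 3 use exact implementation. We have not tried to make $D$ small.

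Our auditors also use hidden randomness. Between them and the easy deterministic tasks lie the tasks with a finite $\epsilon$-transducer, whose state is determined by the observed history. Whether their least dissipation over all classical memories is computable is not settled here.

## Appendix A: Certifying Finite Ratchets

We prove Lemma 1.

### 1. The work rate

For a finite implementation with initial state $\rho_0$, put

$$\mathcal E^{y'}=\tfrac12\sum_y\mathcal T^{y'|y},\qquad \mathcal E=\mathcal E^0+\mathcal E^1,\qquad \rho_N=\mathcal E^N\rho_0 ,$$

where $\mathcal E^N$ in the last expression is the $N$-fold iterate of $\mathcal E$. Let $F(\rho)$ be $\mathrm H[Y'|X']$ in the state $\sum_{y'}|y'\rangle\langle y'|\otimes\mathcal E^{y'}\rho$. It is continuous in $\rho$ and in the maps.

The iterates of $\mathcal E$ are bounded. So the averages $\bar\rho_N=\frac1m\sum_{j<m}\rho_{N+j}$ converge as $m\to\infty$ to the unique $\pi$ satisfying

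$$\mathcal E\pi=\pi,\qquad \rho_0-\pi=\xi-\mathcal E\xi\quad\text{for some Hermitian }\xi . \tag{A1}$$

The convergence is uniform in $N$, because $\mathcal E$ contracts trace distance.

Let $J$ be uniform on $\{0,\dots,m-1\}$, and let $\chi_N\le\log_2m$ be the mutual information between $J$ and a memory prepared in $\rho_{N+J}$. Apply one step to this memory. Then

$$F(\bar\rho_N)-\frac1m\sum_{j<m}F(\rho_{N+j})=\mathrm I[J;Y',X']-\mathrm I[J;X'] .$$

By data processing, the right side lies in $[0,\chi_N-\chi_{N+1}]$. These bounds telescope, so for fixed $m$ the time averages of $F(\bar\rho_N)$ and $F(\rho_N)$ differ by $o(1)$. Letting $m\to\infty$ and using Eq. (3),

$$w=1-F(\pi). \tag{A2}$$

### 2. The search

Suppose $R$ has $d_0$ states and a candidate has size $d$. The difference of their word probabilities has a linear representation of dimension $d_0+d^2$. The span of its reachable vectors stabilizes within that many steps. So the two tasks agree if they agree on strings of length at most $d_0+d^2$.

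Consequently the tuples $(\rho_0,\mathcal T,\pi,\xi)$ that implement $R$ and satisfy Eq. (A1) form a semialgebraic set with a computable rational description. The same holds for classical implementations.

By the Tarski–Seidenberg theorem, first-order statements about such sets are decidable and have the same truth value over the reals and the real algebraic numbers [23]. Applied to intersections with rational balls, this shows that algebraic points are dense in the set.

Enumerate these points for all $d$, and compute rational upper bounds on Eq. (A2) for each with increasing precision. By continuity, the running minimum converges to $w_{\rm q}(R)$, or to $w_{\rm c}(R)$ in the classical case.

Finally, $F(\pi)=0$ exactly when the two unnormalized states $\mathcal E^{y'}\pi$ have orthogonal supports. So $w<1$ exactly when their product has positive trace. This is a polynomial inequality, and the existence of such a tuple of size at most $d$ is decidable. ∎

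## Appendix B: Auditor Dissipation

### 1. What the memory must hold

We prove Prop. 1. Fix a step $N$, with $Y'_N=o_n^j$, and a verifier word $u$. For $i\in\{0,j\}$, the share $z_n^i$ is determined by the inputs and outputs through step $N$.

Define *probe $i$* to be the following continuation of the input, with all new pads zero. Finish frame $n$ if necessary. Supply the control bits $0,1,0$, which open a test of frame $n$ whatever came before. Spell $u$, issue ASK $i$, and read the first output of the next frame.

This output is the key. It differs from $z_n^i$ with probability $\delta=(1-v(u))/2$. In any implementation, the probe is a binary measurement on $X_{N+1}$ that does not depend on the earlier transcript.

For the plain auditor, probe $j$ guesses the fair bit $Y'_N$ with error $\delta$. Data processing and Fano's inequality give $\mathrm I[Y'_N;X_{N+1}]\ge\varphi(v(u))$. Equation (4) proves (i).

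For the masked auditor we must combine two probes, which need not commute. Let $B_i$ be the effect operator for outcome 0 of probe $i$ minus that for outcome 1. Put

$$G=\tfrac12(B_0B_j+B_jB_0).$$

This operator is Hermitian with $\|G\|\le1$. Thus $(1\pm G)/2$ is a measurement, which we use to guess $Y'_N=z_n^0\oplus z_n^j$.

Condition on the transcript through step $N$ and set $A_i=1-(-1)^{z_n^i}B_i$. Then $0\le A_i\le2$, and $\langle A_i\rangle$ is twice the conditional error of probe $i$. Using $(A_0+A_j)^2\ge0$ and $A_i^2\le2A_i$,

$$(-1)^{Y'_N}G=1-A_0-A_j+\tfrac12(A_0A_j+A_jA_0)\ \ge\ 1-2A_0-2A_j .$$

So the guess has conditional error at most $\langle A_0\rangle+\langle A_j\rangle$, and average error at most $4\delta$.

Given the input, the failure of a probe depends on at most two output bits. For an $\epsilon$-close ratchet, the same argument therefore gives error at most $4(\delta+\epsilon)$. If $\sup v=1$, let $\delta\to0$ to obtain

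$$\mathrm H[Y'_N|X_{N+1}]\le h(4\epsilon)\quad\text{for every }N.$$

Equations (3) and (4) prove (ii). ∎

### 2. What the memory may forget

We prove Prop. 2. First we describe an auditor's task.

Fix the input. Its control bits determine the tests that are closed, together with their words and requested shares. Different tests concern different frames, and each sets at most one key. A test with word $u$ *succeeds* with probability $v(u)$, independently of the others. A success sets its key to the requested share. All other keys and all second outputs are fresh fair bits. Any ratchet that generates its outputs by this rule is an implementation.

**Plain auditor.** When a share is created, keep it with probability $1/A$ and otherwise replace it by a fresh fair bit. Do not record which happened, and do not store the pad. Run the amplified verifier, and use the stored bit as the key when it passes.

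A test passes with an unreplaced share with probability $Av(u)/A=v(u)$, independently across tests. If it passes with a replaced share, the key is a fair bit used nowhere else. So the task is correct.

The memory $X_{N+1}$ consists of the noisy copy of $Y'_N$ and other data. The other data are computed without the pad or fresh output that randomizes $Y'_N$. They are therefore independent of $Y'_N$ and its copy. Hence $\mathrm I[Y'_N;X_{N+1}]=\varphi(1/A)$, proving (i).

**Masked auditor.** In each frame draw $J_n$ uniformly from $\{0,1,2\}$, and keep only $J_n$ and $z_n^{J_n}$. Explicitly:

1. In the first step, write $a_n\oplus k_n$. Store $k_n$ if $J_n=1$, and store $a_n$ otherwise. Discard the other bit.
2. In the second step, write a fresh $o_n^2$. If $J_n=2$, add it modulo 2 to the stored bit.

Stored bits are moved and never copied. OPEN moves the tested frame's bit into a test register. ASK $j$ moves it to the key register if the amplified verifier passes and the tested frame's index equals $j$. Otherwise ASK discards it. The key register is emptied when used.

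A test succeeds with probability $3v(u)/3=v(u)$. Different tests use different indices $J_n$ and separate verifier runs, so their successes are independent. The task is correct.

Let $\mathcal C$ collect all control bits, all indices $J_n$, and all of the verifier's random choices. It determines which registers are occupied at each time. We claim:

> Given $\mathcal C$, the outputs written so far and the currently stored bits are independent and fair.

This holds initially and survives moving or discarding a stored bit. In the first step, $k_n$ is a stored or fresh bit and $a_n$ is a new fair bit. The pair is replaced by $(a_n\oplus k_n,k_n)$ or $(a_n\oplus k_n,a_n)$, and both maps are bijections. The second step also applies a bijection to a stored bit and a fresh bit. The claim follows by induction.

The memory is a function of $\mathcal C$ and the stored bits. Thus $X_{N+1}$ is independent of the fair string $Y'_{0:N+1}$ for every $N$. Both terms of Eq. (2) vanish.

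If the amplification is finite, so is this ratchet. If it uses a record, that record is cleared at each OPEN. Its length is then at most the number of frames since the last OPEN, which has uniformly bounded mean under fair control bits. A string over a finite alphabet with bounded mean length has bounded entropy. This proves (ii). ∎

## Appendix C: Verifiers

We prove Prop. 3. We first assign a nondecreasing *toll* to claimed computation histories. We then convert tolls into odds.

### 1. Tolls

Fix a universal counter machine with $\ell$ counters [24]. Its instructions are increment, test-and-decrement with a zero branch, halt, and "pay $2^{-c^1}$," where $c^1$ is the first counter. The program is encoded in the initial counters $c_0^1,\dots,c_0^\ell$. The machine makes the program's payments and halts exactly when the program does.

A *move* is a nonhalting instruction together with a choice of branch. Move $\mu$ changes counter $j$ by $\Delta_\mu^j\in\{0,\pm1\}$. For a claimed sequence of moves $\mu_1,\mu_2,\dots$, let $c_n^j=c_0^j+\sum_{i\le n}\Delta^j_{\mu_i}$. These integers may be negative if the claim is false.

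Round $n$ of a history consists of the letter $\mu_n$ followed by $\ell+1$ unary numerals $t_n^0,\dots,t_n^\ell$. Each numeral is a string of strokes closed by a semicolon.

A word is *well formed* if it is a prefix of a sequence of rounds such that:

- the moves follow the machine's flowchart from its start, and
- $t_n^j=0$ whenever $\mu_n$ takes the zero branch on counter $j$.

It is *complete* if it also ends with a finished round leading to halt. A fixed deterministic finite automaton checks both properties.

The intended numerals are $t_n^0=2^nU$ and $t_n^j=c_n^jt_n^0$, for an integer $U$ chosen below. Define $t_0$ by these formulas. Define targets and errors by

$$\tau_n^0=2t_{n-1}^0,\qquad \tau_n^j=2\left(t_{n-1}^j+\Delta^j_{\mu_n}t_{n-1}^0\right)\ \ (j\ge1),\qquad e_n^j=t_n^j-\tau_n^j .$$

Put $\kappa=\eta/(2\ell+2)$. The toll $L(u)$ of a well-formed word is the sum of the following charges.

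- A numeral of round $n$ that has been opened and has $t$ strokes costs $\kappa2^{-n+t-\tau_n^j}$. It is opened by the preceding move or semicolon.
- Closing that numeral adds $\kappa2^{-n+\tau_n^j-t}$.
- A pay move in round $n$ adds $2^{-c_n^1}$.

The toll starts at zero and never decreases as letters are appended. A closed numeral costs

$$\kappa2^{-n}\left(2^{e_n^j}+2^{-e_n^j}\right).$$

So the numerals of a finished round cost at least $\eta2^{-n}$, with equality when its errors vanish.

Choose an integer $b\ge0$ with $2^b\ge K/\kappa$, let $m=\max_jc_0^j$, and set

$$B=\sum_{i\ge1}2^{-i}(i+b)(i+m+1),\qquad U=2B+1 .$$

Here $B=6+2(b+m+1)+b(m+1)$ is an integer.

**Lemma 2.** *If the program halts, some complete word has toll at most $S+\eta$. If it never halts, every complete word has toll at least $K$. In that case, if $\lambda\le K$ and $\lambda<S+\eta$, only finitely many well-formed words have toll below $\lambda$.*

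*Proof.* The true history with the intended numerals proves the first statement.

Now take a well-formed word with toll below $K$. In each finished round, $|e_n^j|\le n+b$. For $j\ge1$ put $E_n^j=t_n^j-c_n^jt_n^0$. The definitions give

$$t_n^0=2t_{n-1}^0+e_n^0,\qquad E_n^j=2E_{n-1}^j+e_n^j-c_n^je_n^0,\qquad E_0^j=0 .$$

Since $|c_n^j|\le m+n$, summing these recursions yields

$$|E_n^j|\le2^nB<2^n(U-B)\le t_n^0 .$$

So $t_n^j=c_n^jt_n^0+E_n^j$ has the sign of $c_n^j$ whenever $c_n^j\ne0$.

Numerals are nonnegative, so no claimed counter is negative and every decrement is legitimate. On a zero branch $t_n^j=0$, so that counter really is zero. The moves of all finished rounds therefore follow the true run. If the program never halts, such a word cannot be complete.

After $n$ finished rounds, its toll is at least $\eta(1-2^{-n})$ plus the payments in the first $n$ true moves. This lower bound tends to $S+\eta$. Words with toll below $\lambda$ thus have boundedly many rounds. Each of their numerals, closed or not, has at most $\tau_n^j+n+b$ strokes. Induction on $n$ bounds all these lengths, so there are finitely many such words. ∎

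### 2. Trials

**Lemma 3.** *One can compute a probabilistic automaton of fixed size, with rational probabilities, and a rational $\gamma>0$, as follows. On a word $u$ the automaton returns win, loss, or void, with*

$$\Pr(\text{win})=p(u),\qquad\Pr(\text{loss})=p(u)L(u).$$

*Here $p(u)=\gamma^{|u|+1}$ for complete $u$, and all other words are void.*

*Suppose every complete word has toll at least $\lambda>0$. Then, using a record, one can mark some losses so that $\Pr(\text{marked loss})=\lambda p(u)$. Finite memory suffices if only finitely many well-formed words have toll below $\lambda$.*

*Proof.* While reading round $n$, maintain these integer registers:

1. $-n$ and $-c_n^1$.
2. For each $j$ and sign, $-n\pm(\tau_n^j-t^j)$, where $t^j$ counts the strokes of numeral $j$ read so far in this round.
3. For each $j$, sign, and possible next move, $-n-1\pm\tau^j$. Here $\tau^j$ is the next target computed from the strokes read so far.

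Initially $n=0$, the third group is computed from $t_0$, and the second group is zero. A stroke shifts registers by constants. A move copies the appropriate registers of the third group into the second, resets the third group from $-n$, and shifts the first group.

Thus each new register equals an old register plus a constant. The choice depends only on the letter and the state of the syntax checker. The weights $2^{\text{register}}$ therefore evolve by nonnegative rational matrices. Each toll increment is a nonnegative combination of these weights. In particular, a stroke adds the present charge of its numeral.

Form the vector consisting of the constant 1, the toll, and the weights. Place it in a block indexed by the state of the syntax checker. The resulting vector $V(u)$ evolves by nonnegative rational matrices of fixed size, and is sent to zero when $u$ becomes ill formed. The toll coordinate feeds only the next toll coordinate, with coefficient 1.

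Choose $\gamma$ so that $1/\gamma$ bounds the sum of the initial vector and every column sum. Then $\gamma^{|u|+1}V(u)$ is the state distribution of a probabilistic automaton, with the missing probability in an absorbing void state. In a complete block, return win from the constant coordinate and loss from the toll coordinate. Return void everywhere else.

To mark losses, record the prefix read so far while it is well formed and has toll below $\lambda$. Let $u_0$ be the first well-formed prefix with $L(u_0)\ge\lambda$. If the automaton is then in the toll coordinate, mark the run with probability $\lambda/L(u_0)$. In any case, discard the record.

The marked probability at that moment is $\lambda\gamma^{|u_0|+1}$. Each further well-formed letter keeps a marked run in the toll coordinate with probability $\gamma$ and otherwise voids it. Every complete word has such a prefix $u_0$, so its marked loss probability is $\lambda p(u)$. Under the finiteness assumption, the record takes finitely many values. ∎

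### 3. Repetition and amplification

Add a comma and a period to the alphabet.

**The verifier $f$.** It runs an independent trial on each word terminated by a period, treating commas as ill formed. It passes if the first nonvoid result is a win.

Repeating a complete word $u$ makes its passing probability tend to $1/(1+L(u))$. If the program halts, Lemma 2 gives $\sup f\ge1/(1+S+\eta)$.

If the program never halts and $0<\lambda\le K$, mark losses by Lemma 3 and count marked losses as wins. Each trial's win probability is multiplied by $1+\lambda$, and its void probability is unchanged. Since

$$f=\sum_i\Pr(\text{the first }i-1\text{ trials are void})\,\Pr(\text{trial }i\text{ wins}),$$

the new passing probability is exactly $(1+\lambda)f$ on every input.

**The verifier $g$.** It reads lists $u_1,\dots,u_k$, separated by commas and terminated by a period, and runs an independent trial on each entry. It chooses a mode independently for each list. With probability $1/3$, it declares a win if all entries win. With probability $2/3$, it declares a loss if all entries lose. Every other case is void. It passes if the first nonvoid list is a win.

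A list of complete words wins and loses with probabilities

$$\tfrac13\prod_ip(u_i)\qquad\text{and}\qquad\tfrac23\prod_ip(u_i)L(u_i).$$

If the program halts and $S+\eta<1$, some complete $u$ has $L(u)<1$. Repeating the list of $k$ copies of $u$ makes $g$ tend to $1/(1+2L(u)^k)$. Letting $k\to\infty$ gives $\sup g=1$.

If the program never halts and $K\ge1$, mark losses with $\lambda=1$. Count a lost list as a win when all its entries are marked. This adds $\frac23\prod_ip(u_i)$ to the win probability and leaves the void probability unchanged. The new passing probability is exactly $3g$.

By Lemmas 2 and 3, both amplifications are finite when $\lambda<S+\eta$. This proves Prop. 3. ∎

## References

[1] R. Landauer, IBM J. Res. Dev. **5**, 183 (1961).

[2] D. Mandal and C. Jarzynski, Proc. Natl. Acad. Sci. USA **109**, 11641 (2012).

[3] A. B. Boyd, D. Mandal, and J. P. Crutchfield, New J. Phys. **18**, 023049 (2016).

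[4] A. B. Boyd, D. Mandal, and J. P. Crutchfield, "Above and beyond the Landauer bound: Thermodynamics of modularity," arXiv:1708.03030; published version, Phys. Rev. X **8**, 031036 (2018).

[5] S. P. Loomis and J. P. Crutchfield, "Thermodynamically-efficient local computation and the inefficiency of quantum memory compression," Phys. Rev. Research **2**, 023039 (2020).

[6] A. J. P. Garner, "The fundamental thermodynamic bounds on finite models," arXiv:1912.03217.

[7] F. Gerhold and L. J. Fiderer, "The thermodynamic value of prediction with quantum memory," arXiv:2612.29371.

[8] J. Thompson, P. M. Riechers, A. J. P. Garner, T. J. Elliott, and M. Gu, "Energetic advantages for quantum agents in online execution of complex strategies," arXiv:2503.19896.

[9] T. E. Ouldridge and D. H. Wolpert, "Thermodynamics of deterministic finite automata operating locally and periodically," arXiv:2208.06895.

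[10] A. Condon, D. Doty, N. Kornerup, D. Soloveichik, and D. Wolpert, "The thermodynamic complexity of circuits," arXiv:2610.33193.

[11] A. Kolchinsky and D. H. Wolpert, "Thermodynamic costs of Turing machines," arXiv:1912.04685.

[12] R. Freivalds, "Probabilistic two-way machines," MFCS (1981).

[13] A. Condon and R. J. Lipton, "On the complexity of space bounded interactive proofs," FOCS (1989).

[14] G. Rote, "Probabilistic finite automaton emptiness is undecidable," arXiv:2405.03035; see also arXiv:2412.05198.

[15] H. Gimbert and Y. Oualhadj, "Probabilistic automata on finite words: Decidable and undecidable problems," ICALP (2010).

[16] N. Fijalkow, H. Gimbert, F. Horn, and Y. Oualhadj, "Two recursively inseparable problems for probabilistic automata," arXiv:1709.03122.

[17] D. Elkouss and D. Pérez-García, "Memory effects can make the transmission capability of a communication channel uncomputable," Nat. Commun. **9**, 1149 (2018).

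[18] N. Fijalkow, E. Lefaucheux, P. Ohlmann, J. Ouaknine, A. Pouly, and J. Worrell, "On the Monniaux problem in abstract interpretation," SAS (2019).

[19] R. W. Spekkens, D. H. Buzacott, A. J. Keehn, B. Toner, and G. J. Pryde, Phys. Rev. Lett. **102**, 010401 (2009).

[20] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, "MIP\*=RE," arXiv:2001.04383.

[21] H. Rogers, *Theory of Recursive Functions and Effective Computability* (McGraw-Hill, 1967).

[22] M. Hochman and T. Meyerovitch, Ann. of Math. **171**, 2011 (2010).

[23] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. (Springer, 2006).

[24] M. Minsky, *Computation: Finite and Infinite Machines* (Prentice-Hall, 1967).
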